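# Wrong Model, Many Covariates: How Spatial Smoothness Sets the Limit for Inference with Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial studies with binary responses often adjust for many covariates. Their regression models are misspecified, their locations are not randomly sampled, and each location may supply only one response. Existing methods for many covariates assume a correct model or i.i.d. data, and existing spatial methods hold the number of covariates fixed. We determine how many covariates such a study can afford. Suppose the mean response is Lipschitz on a $d$-dimensional domain, there are $N$ locations, and the $P$ covariates have balanced leverage. Under boundedness conditions on the population fit, a logistic regression coefficient has valid confidence intervals of width $O(N^{-1/2})$ for every $P$ when $d\le2$, up to $P\asymp N/\log N$ when $d=3,4$, and up to $P\asymp N^{1/2+2/d}$ when $d\ge5$. Matching lower bounds show that these limits are sharp. We also find the minimax exponent beyond them, and show that it jumps at $P\asymp N/\log N$. Our main estimator fits the model to random complex combinations of neighboring responses. It needs no replicates, no sparsity, and no distributional assumption on covariates or locations.

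## 1 Introduction

A study of pollution and disease rarely regresses the outcome on pollution alone. It also adjusts for weather, land use, regional indicators, and often a large spatial basis. We ask how many covariates such a study can include and still report a valid confidence interval of the usual width $N^{-1/2}$.

Burt et al. (2025a) give intervals for spatial associations when a linear model is wrong and locations are nonrandom. They replace the i.i.d. assumption with a Lipschitz condition on the mean response. Burt et al. (2025b) extend this framework to generalized linear models (GLMs) using the delta method, with the number $P$ of covariates held fixed. That restriction matters for discrete data. A GLM coefficient is a nonlinear function of the mean response, and plug-in estimates typically have bias of order $P/N$. So they break down at $P\asymp\sqrt N$ (Portnoy, 1988; Lin et al., 2024).

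Two lines of work pass this barrier. (A) One assumes that the model is correct, as do Sur and Candès (2019) for Gaussian covariates and Bonhomme et al. (2024) for fixed effects. (B) The other assumes i.i.d. data. There the jackknife reaches $P\approx N^{2/3}$ (Lin et al., 2024), and higher-order corrections go further (Koltchinskii, 2022). Chang and Kuchibhotla (2026) reach $P=o(N/\log^2N)$ for linear projection parameters.

Neither assumption is available here, and losing both changes the problem. The bias depends on the *square* of the mean at each location, which a single binary response cannot reveal. We show that without smoothness no method passes $P\asymp\sqrt N$. Any progress has to come from neighboring locations.

We find how much progress is possible. Let the mean be $s$-Hölder on $[0,1]^d$, where $s=1$ is the Lipschitz case, and put $D=d/s$. For designs whose largest leverage is of order $P/N$, the answer is as follows.

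| Effective dimension | Lipschitz example | Largest $P$ allowing width $N^{-1/2}$ |
|---|---|---|
| $D\le2$ | a map | no limit |
| $2<D\le4$ | space and time | $N/\log N$ |
| $D>4$ | five or more coordinates | $N^{1/2+2/D}$ |

To our knowledge, these are the first sharp limits on $P$ for this framework. Below $P\asymp N/\log N$, the covariates add an error of about $(P/N)N^{-2/D}$. Above it, they add $N^{-2/(2+D)-o(1)}$, which is polynomially larger.

**Ideas we build on.** The exponent $2/D$ is familiar from fixed-design variance estimation (Wang et al., 2008). The exponent $2/(2+D)$ is familiar from first-order estimation of smooth functionals (Ibragimov et al., 1986). Our simpler estimator is a cross-fitted one-step correction (e.g., Chernozhukov et al., 2018). Stefanski (1989) used imaginary noise to cancel Gaussian noise. Our main estimator obtains a similar cancellation from non-identically distributed neighbors, using the zeros of the truncated exponential series studied by Szegő (1924). Our lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011).

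## 2 Setup and Background

We first describe the data, and then the working model and the estimand.

### 2.1 Data-Generating Process

We observe responses $Y_1,\dots,Y_N$ at fixed, arbitrary training locations $S_1,\dots,S_N\in[0,1]^d$, with $N\ge3$.

**Assumption 1.** The responses are independent and take values in $[0,T]$. There is a function $f$ with $\mathbb EY_n=f(S_n)$.

**Assumption 2.** For some $s\in(0,1]$ and $L>0$, $|f(x)-f(y)|\le L\|x-y\|^s$ for all $x,y$.

Assumption 1 covers binary responses and bounded counts, with noise that varies arbitrarily in space. Assumption 2 is the Lipschitz assumption of Burt et al. (2025b) for the metric $\|x-y\|^s$. In that metric the domain has dimension $D=d/s$.

Each training location is paired with a target location $S_n^\star$, and
$$\frac1N\sum_n\|S_n-S_n^\star\|^{2s}\le\Delta^2\le1 .$$
The case $\Delta=0$ is inference conditional on the observed design (Abadie et al., 2014). We write $f$ and $f^\star$ for the vectors of means at the training and target locations.

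### 2.2 Model and Estimand

The target covariates form a fixed matrix $X\in\mathbb R^{N\times P}$ of full column rank. Let $\Pi$ be the orthogonal projection onto its column space. Let $h\le1$ bound the **leverage**, so that $\max_n\Pi_{nn}\le h$. Always $h\ge P/N$. We call the design *balanced* if we can take $h\asymp P/N$.

Let $\mu$ be the mean function of a canonical GLM, real analytic on $\mathbb R$ with $\mu'>0$. The logistic and exponential functions are examples. Following Burt et al. (2025b), we target the maximizer $\beta^\star$ of the expected log-likelihood at the target locations. It solves
$$X^\top\{f^\star-\mu(X\beta^\star)\}=0 .$$
Our estimand is $\psi=\beta_1^\star$. Define the fitted predictors and the influence weights by
$$\theta^\star=X\beta^\star,\qquad W=\operatorname{diag}\mu'(\theta^\star),\qquad w=X(X^\top WX)^{-1}e_1 .$$

**Assumption 3.** The solution $\beta^\star$ exists, $\|\theta^\star\|_\infty\le B$, and $N\|w\|_\infty\le B$.

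So fitted probabilities stay away from 0 and 1, and no location dominates the coefficient. We do not assume that $f^\star=\mu(\theta^\star)$, or that the covariates are smooth in space.

Throughout, $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, positive constants $c,C$ depend only on $(d,s,L,T,B,\mu)$.

## 3 Inference for Misspecified GLMs with Many Covariates

**Overview.** We first state the minimax rate. We then give one estimator for arbitrary leverage and a more accurate one for small leverage. Finally, we turn both into confidence intervals.

### 3.1 The Minimax Rate

In this subsection the responses are binary, $\mu$ is logistic, and $B\ge2$. Define
$$\mathcal R=\sup_{(S,S^\star,X)}\ \inf_{\hat\psi}\ \sup_f\ \{\mathbb E(\hat\psi-\psi)^2\}^{1/2}.$$
The outer supremum is over designs with the given $(N,h,\Delta)$. The inner supremum is over means satisfying Assumptions 1–3.

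Let $\epsilon>0$ be the small constant fixed in Appendix C. When $h\log N\le\epsilon/9$, define
$$k=\min\{j\ge1:(jh/\epsilon)^j\le N^{-2}\}.\tag{1}$$
The value $j=\lceil2\log N\rceil$ qualifies, so $k=O(\log N)$. If $h\le N^{-a}$ for a fixed $a>0$, then $k$ is bounded.

**Theorem 1.** *The following hold for all sufficiently large $N$.*

*(a) If $h\log N\le\epsilon/9$, then*
$$c\big(N^{-1/2}+\Delta+hN^{-2/D}\big)\le\mathcal R\le C\big(N^{-1/2}+\Delta+h(k/N)^{2/D}\big).$$

*(b) For each fixed $a>0$ there is a $C_a$ such that, if $h\log N\ge C_a$, then*
$$c\big(N^{-1/2}+\Delta+N^{-\frac2{2+D}-a}\big)\le\mathcal R\le C\big(N^{-1/2}+\Delta+N^{-\frac2{2+D}}\big).$$

*The lower bound in (a) and the upper bound in (b) hold for every $h$. For fixed $\alpha\in(0,1/4]$, the same bounds hold for the minimax expected width of intervals with coverage at least $1-\alpha$, with $C$ also depending on $\alpha$.*

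**Corollary 1.** *Suppose $\Delta=O(N^{-1/2})$.*

- *If $D\le2$, then $\mathcal R\asymp N^{-1/2}$ for every $h$.*
- *If $2<D\le4$, then $\mathcal R\asymp N^{-1/2}$ when $h\le c/\log N$. For large $N$, $\mathcal R\ge N^{-1/2+c}$ when $h\ge C/\log N$.*
- *If $D>4$, then $\mathcal R\asymp N^{-1/2}$ if and only if $h=O(N^{2/D-1/2})$.*

The upper bounds follow from Theorems 2 and 3 below. We prove the lower bounds in Appendix E. The two that involve $D$ use balanced designs on a grid, so Corollary 1 gives the table in Section 1.

### 3.2 An Estimator for Arbitrary Leverage

**A fit that always exists.** Lemma A.1 constructs a strongly monotone map $\tilde\mu:\mathbb C\to\mathbb C$ that agrees with $\mu$ on a complex neighborhood of $[-B,B]$. For every $A\in\mathbb C^N$, the score equation
$$X^\top\{A-\tilde\mu(X\beta)\}=0\tag{2}$$
has a unique solution $\beta(A)\in\mathbb C^P$. A contraction computes it (Lemma A.2). Put $\theta(A)=X\beta(A)$. For real $A$ the solution is real, and we put
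$$u(A)=X\{X^\top\operatorname{diag}\tilde\mu'(\theta(A))X\}^{-1}e_1 .$$

**The estimator.** Cut $[0,1]^d$ into $\lceil N^{1/(2s+d)}\rceil^d$ equal cubes. In each cube, split the training sites into two folds whose sizes differ by at most one. Let $g_n^{(i)}$ be the average fold-$i$ response in the cube containing $S_n$, or zero if there is none. Put $\bar g=(g^{(1)}+g^{(2)})/2$. For $n$ in fold $i$, put $\hat u_n=u(g^{(3-i)})_n$. Define
$$\hat\psi_1=\beta_1(\bar g)+\hat u^\top(Y-\bar g).$$

**Theorem 2.** *Under Assumptions 1–3, for every design,*
$$\big\|\hat\psi_1-\psi-w^\top(Y-f^\star)\big\|_{L^2}\le C\big(N^{-2/(2+D)}+\Delta^2\big).$$

The linear term $w^\top(Y-f^\star)$ has $L^2$ norm at most $C(N^{-1/2}+\Delta)$. So Theorem 2 gives the upper bound in Theorem 1(b). The proof is in Appendix B.

### 3.3 An Estimator for Small Leverage

For $D>2$ we need a stronger correction. Like Burt et al. (2025b), we fit the GLM to weighted combinations $\Psi Y$ of neighboring responses. We choose $\Psi$ to be random and complex, so that the expectation over $\Psi$ of any low-degree polynomial in $\Psi y$ is multilinear in $y$. Independent noise causes no bias in a multilinear function.

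Take a surjection $\gamma:[0,1]\to[0,1]^d$ with $\|\gamma(t)-\gamma(t')\|\le C|t-t'|^{1/d}$, such as a Peano curve (Milne, 1980). Order the training sites by a chosen preimage under $\gamma$. Cut them into consecutive blocks of $2k$ sites, with $k$ as in (1). Divide each block into $k$ pairs. Define $a_1,\dots,a_k\in\mathbb C$ by
$$\prod_{j=1}^k(1+a_jz)=\sum_{m=0}^k\frac{z^m}{m!}.\tag{3}$$

**Definition 1 (Complex Neighbor Weights).** In each block, make the following independent draws.

1. A fair coin labels one site of pair $j$ as $p_j$ and the other as $p_j'$.
2. A permutation $\pi$ of $\{1,\dots,k\}$ is drawn uniformly.
3. Pair $j$ receives $U_j=2e^{i\omega_j}$, where $\omega_j$ has density $(1+\cos\omega)/(2\pi)$ on $[-\pi,\pi]$.

With $t=k/(k+1)$ and $g=\sum_ja_{\pi(j)}y_{p_j}$, set
$$(\Psi y)_{p_j'}=g+(1+t)U_j(y_{p_j'}-g),\qquad(\Psi y)_{p_j}=g+(1-t)U_j(y_{p_j'}-g).$$
Blocks are independent of each other and of the data. On a final incomplete block, $\Psi$ is the identity.

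For example, $k=2$ gives $a_j=(1\pm i)/2$. Then the average of $g^2$ over $\pi$ is $y_{p_1}y_{p_2}$, which contains no squared response.

Draw $R\ge1$ independent copies of $\Psi$ and define
$$\hat\psi_2=\frac1R\sum_{i=1}^R\operatorname{Re}\beta_1(\Psi^{(i)}Y).$$

**Theorem 3.** *Under Assumptions 1–3, if $h\log N\le\epsilon/9$, then*
$$\big\|\hat\psi_2-\psi-w^\top(Y-f^\star)\big\|_{L^2}\le C\Big\{h(k/N)^{2/D}+(N^{-1/2}+\Delta)\big(\sqrt h+\Delta+R^{-1/2}\big)\Big\}.$$

This gives the upper bound in Theorem 1(a), even with $R=1$. The proof is in Appendix C. Its main difficulty is that some fitted predictors can leave the region where $\tilde\mu$ is holomorphic. We bound the bias by the number of such coordinates, and that number in turn by the bias.

### 3.4 Confidence Intervals

If $\rho$ is the error bound from Theorem 2 or 3, including the linear term, then $\hat\psi\pm\rho/\sqrt\alpha$ has coverage at least $1-\alpha$ in finite samples. This proves the upper bounds on width in Theorem 1. Inside the limits of Corollary 1, we can also use a normal quantile. Define
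$$\sigma^2=\sum_nw_n^2\operatorname{Var}Y_n,\qquad\hat\sigma^2=\sum_n\hat u_n^2(Y_n-\bar g_n)^2 .$$

**Theorem 4.** *Take a sequence of problems satisfying Assumptions 1–3 with fixed constants, $N\to\infty$, $\liminf N\sigma^2>0$, and $\Delta=O(N^{-1/2})$. Suppose that either*

- *$D<2$ and $\hat\psi=\hat\psi_1$; or*
- *$h\log N\le\epsilon/9$, $h=o(N^{2/D-1/2})$, $R\to\infty$, and $\hat\psi=\hat\psi_2$.*

*Then the interval*
$$\hat\psi\pm\big(z_{\alpha/2}\hat\sigma+L\Delta\sqrt N\|\hat u\|\big)$$
*has asymptotic coverage at least $1-\alpha$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. If $\sqrt N\Delta\to0$, its coverage tends to $1-\alpha$.*

The variance $\sigma^2$ has the same form as when $P$ is fixed, so the corrections cost nothing to first order. The proof is in Appendix D.

## 4 Discussion

When the model is wrong and locations are nonrandom, the dimension of the domain determines how many covariates a study can use. A Lipschitz mean on a two-dimensional map lies exactly on the boundary of the region with no limit. Adding a time coordinate, or lowering the Hölder exponent at all, introduces a limit.

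Our thresholds are sharp up to constants, but some finer questions remain. Theorem 1(b) gives the exponent and not the subpolynomial factor. Theorem 1(a) leaves a factor of at most $(\log N)^{2/D}$ when $D>4$ and $h=N^{-o(1)}$. We do not find the exponent inside the window $h\asymp1/\log N$. At $D=2$ with large leverage, we obtain the optimal order of width but not exact asymptotic coverage. Finally, our results are theoretical, and we have not optimized the constants for practical use.

## A Preliminary Results

We first construct $\tilde\mu$ and then study how the fit responds to changes in its input.

We treat $\mathbb C^N$ as a real inner product space, with $\langle x,y\rangle=\operatorname{Re}\sum_l\bar x_ly_l$. Put $\mathcal V=X\mathbb C^P$. Since $\|\Pi e_l\|\le\sqrt h$,
$$\|\Pi\xi\|\le\sqrt h\|\xi\|_1\quad(\xi\in\mathbb C^N),\qquad\|x\|_\infty\le\sqrt h\|x\|\quad(x\in\mathcal V).\tag{A.1}$$

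Given constants $0<\lambda\le\Lambda$, call a map $\mathbb C\to\mathbb C$ *admissible* if its real Jacobian $J(z)$ is bounded by $\Lambda$, is $\Lambda$-Lipschitz in $z$, and satisfies $\langle x,J(z)x\rangle\ge\lambda|x|^2$.

**Lemma A.1.** *There are constants $\lambda,\Lambda,r>0$ and an admissible $\tilde\mu$ that equals the holomorphic extension of $\mu$ within distance $4r$ of $[-B,B]$. On the real axis, $\tilde\mu$ is real and its Jacobian is a multiple of the identity.*

*Proof.* Choose a smooth real function $m$ that equals $\mu$ on $[-B-2,B+2]$, with $m'\ge2\lambda>0$ and $m''$ compactly supported. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$, and supported in $[-2,2]$. For small $\eta>0$, put $b(y)=\int_0^y\chi(y'/\eta)\,dy'$ and
$$\mu_0(x+iy)=m(x)+i\{m'(x)b(y)+2\lambda(y-b(y))\}.$$
Its Jacobian has diagonal entries at least $2\lambda$ and off-diagonal entries $O(\eta)$.

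For $|x|\le B+2$ and $|y|\le\eta$, we have $\mu_0=\mu(x)+iy\mu'(x)$. There $\mu-\mu_0$ is $O(y^2)$ and has gradient $O(|y|)$. Take a smooth cutoff $\chi_1$ equal to 1 on $[-B-1,B+1]$ and supported in $[-B-2,B+2]$. Set
$$\tilde\mu=\mu_0+\chi_1(x)\chi(2y/\eta)(\mu-\mu_0).$$
The added term changes the Jacobian by $O(\eta)$. All first and second derivatives are bounded, and the Jacobian at $y=0$ is $m'(x)I$. Fix $\eta$ small enough and take $r=\eta/8$. ∎

We will need to vary the mean function by coordinate. Let $\boldsymbol\mu=(\mu_l)_{l\le N}$ be any family of admissible maps. The default is $\mu_l=\tilde\mu$.

**Lemma A.2.** *For each $A\in\mathbb C^N$, a unique $\theta(A)\in\mathcal V$ solves $\Pi\{\boldsymbol\mu(\theta)-A\}=0$. Fix $A$ and write $\delta(\xi)=\theta(A+\xi)-\theta(A)$. Then*
$$\|\delta(\xi)\|\le\lambda^{-1}\|\Pi\xi\|,\qquad\|\delta(\xi)\|_\infty\le\lambda^{-1}h\|\xi\|_1.\tag{A.2}$$
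*Let $J$ be the Jacobian of $\boldsymbol\mu$ at $\theta=\theta(A)$, and put $q_l(z)=\mu_l(\theta_l+z)-\mu_l(\theta_l)-J_lz$. For $x\in\mathbb C^N$, let $u\in\mathcal V$ solve $\Pi J^\top u=\Pi x$, where $J^\top$ is the real adjoint. Then $\|u\|\le\lambda^{-1}\|\Pi x\|$ and*
$$\langle x,\delta(\xi)\rangle=\langle u,\xi\rangle-\langle u,q(\delta(\xi))\rangle,\qquad|q_l(z)-q_l(z')|\le\Lambda(|z|+|z'|)|z-z'|.\tag{A.3}$$

*Proof.* On $\mathcal V$, the map $\Pi\boldsymbol\mu$ is $\lambda$-strongly monotone and $\Lambda$-Lipschitz. Hence $\theta\mapsto\theta-\lambda\Lambda^{-2}\Pi\{\boldsymbol\mu(\theta)-A\}$ is a contraction, which gives existence and uniqueness. Strong monotonicity gives $\lambda\|\delta\|^2\le\langle\delta,\Pi\xi\rangle$. With (A.1), this proves (A.2).

The linear map $\Pi J^\top$ is also strongly monotone on $\mathcal V$, so $u$ exists and has the stated bound. We have $\langle x,\delta\rangle=\langle u,J\delta\rangle$ and $\Pi\{J\delta+q(\delta)-\xi\}=0$, which give the identity in (A.3). The inequality holds because the Jacobian is Lipschitz. ∎

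Call a finite measure $\nu$ on $\mathbb C^N$ *sub-isotropic* if $\int\langle x,\xi\rangle^2d\nu(\xi)\le\|x\|^2$ for all $x$. The next lemma shows that such perturbations have a small total effect on each fitted predictor.

**Lemma A.3.** *There is a $c_0>0$ with the following property. If $\nu$ is sub-isotropic and supported on $\{\|\xi\|_1\le\ell\}$, and $h\ell\le c_0$, then for every $A$, $l$ and $y\in\mathbb C^N$,*
$$\int|\delta_l|^2d\nu\le Ch,\qquad\int\langle y,q(\delta)\rangle^2d\nu\le Ch^2\ell^2\|y\|^2 .$$

*Proof.* Let $\Gamma=\max_l\int|\delta_l|^2d\nu$, which is finite. By Cauchy–Schwarz,
$$\langle y,q(\delta)\rangle^2\le\Lambda^2\|\delta\|^2\sum_l|y_l|^2|\delta_l|^2 .$$
Also $\|\delta\|^2\le Ch\ell^2$. So the second integral is at most $Ch\ell^2\Gamma\|y\|^2$.

Now apply (A.3) with $x=e_l$ and $x=ie_l$, for which $\|u\|^2\le Ch$. We get $\Gamma\le Ch+Ch^2\ell^2\Gamma$. For small $c_0$ this implies $\Gamma\le Ch$. ∎

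Put $v=X(X^\top X)^{-1}e_1$. Then $\operatorname{Re}\beta_1(A)=\langle v,\theta(A)\rangle$ and $\theta(f^\star)=\theta^\star$. Also $v=\Pi Ww$, so $\|v\|\le CN^{-1/2}$. Write $u(A)$ for the vector $u$ of Lemma A.2 with $x=v$. For real $A$ this agrees with Section 3.2. Define the linearization error
$$Q(A)=\operatorname{Re}\beta_1(A)-\psi-\langle w,A-f^\star\rangle .$$

**Lemma A.4.** *The gradient of $Q$ is $u(A)-w$, and*
$$\|u(A)-w\|\le\frac CN\|\Pi(A-f^\star)\|,\qquad|Q(A)|\le\frac CN\|A-f^\star\|^2 .$$

*Proof.* The gradient formula follows from (A.2) and (A.3). Next, $\Pi J^\top(u(A)-w)=\Pi(W-J^\top)w$. The right side has norm at most $\Lambda\|w\|_\infty\|\theta(A)-\theta^\star\|$, so (A.2) gives the first bound. Integrating from $f^\star$, where $Q=0$, gives the second. ∎

## B Proof of Theorem 2

Put $\rho_N=N^{-1/(2+D)}$. If the cube containing $S_n$ holds $m$ sites, then $\|g_n^{(i)}-f_n\|_{L^4}^2\le C(\rho_N^2+1/m)$. There are at most $CN\rho_N^2$ cubes, and $\|f-f^\star\|\le L\Delta\sqrt N$. Summing over $n$ shows that
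$$Z=\max_i\|g^{(i)}-f\|+\|f-f^\star\|\quad\text{satisfies}\quad\|Z\|_{L^4}\le C\sqrt N(\rho_N+\Delta).\tag{B.1}$$
By Lemma A.4, $\|\hat u-w\|\le CZ/N$. We have the identity
$$\hat\psi_1-\psi-w^\top(Y-f^\star)=Q(\bar g)+(\hat u-w)^\top(f-\bar g)+(\hat u-w)^\top(Y-f).$$
The first two terms are at most $CZ^2/N$ in absolute value. Split the third by fold. Given the other fold, each part is a sum of independent centered variables. So its $L^2$ norm is at most $C\|Z\|_{L^2}/N$. Since $N^{-1/2}\le\rho_N$, the theorem follows from (B.1). ∎

## C Proof of Theorem 3

We first establish three properties of the weights. We then bound the bias by adding noise one block at a time. Finally, we bound the variance.

Constants in this appendix do not depend on $\epsilon$, which we take small enough for each step. Note that (1) implies $kh\le\epsilon$.

We use two results from Boucheron et al. (2013, Theorems 3.1 and 6.7). Let $F$ be a function of independent variables. Let $V$ be the sum, over variables, of the largest squared change in $F$ obtainable by altering that variable alone. The Efron–Stein inequality gives $\operatorname{Var}F\le\mathbb EV$. If $V\le V_0$ everywhere, then
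$$\mathbb P(|F-\mathbb EF|>z)\le2e^{-z^2/(2V_0)}.\tag{C.1}$$

### C.1 Properties of the Weights

Generate $\pi$ as the product of transpositions $(1\,Z_1)\cdots(k\,Z_k)$, with independent $Z_j$ uniform on $\{1,\dots,j\}$. Pair $j$ then has five independent *inputs*: two responses, a coin, $U_j$, and $Z_j$.

**Lemma C.1.** *On a complete block, the following hold.*

*(a) $\mathbb E\Psi y=y$ for every fixed $y$.*

*(b) $\mathbb E\,p(\Psi Y)=\mathbb E\,p(\Psi f)$ for every holomorphic polynomial $p$ of degree at most $k$.*

*(c) Restrict the entries of $y$ to a real interval of length $o$. Then $\|\Psi y-y\|_\infty\le Co$. If $\zeta^{(i)}$ is the change in $\Psi y$ from any alteration of input $i$ alone, then*
$$\|\zeta^{(i)}\|_1\le Co,\qquad\sum_i\langle x,\zeta^{(i)}\rangle^2\le Co^2\|x\|^2\quad\text{for all }x\in\mathbb C^{2k}.$$

*Proof.* The logarithm of (3) is $z+O(z^{k+1})$. Hence
$$\sum_ja_j=1,\qquad\sum_ja_j^m=0\quad(2\le m\le k).\tag{C.2}$$
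For $|z|\le k/4$,
$$\Big|\sum_{m>k}z^m/m!\Big|\le\tfrac13(e/4)^k<e^{-k/4}\le|e^z|.$$
So (3) has no zero in that disc, and $|a_j|\le4/k$. Direct integration gives $\mathbb EU_j=1$ and $\mathbb EU_j^m=0$ for $m\ge2$.

(a) Let $\bar y$ be the block mean, so $\mathbb Eg=\bar y$. Take a pair with values $y_n=m+e$ and $y_{n'}=m-e$. Given $p_j'=n$, the mean of $g$ is $\bar y-e/k$. Given $p_j'=n'$, it is $\bar y+e/k$. Since $1+1/k=1/t$,
$$\mathbb E(\Psi y)_n=\bar y+\frac{1+t}2\Big(m-\bar y+\frac et\Big)+\frac{1-t}2\Big(m-\bar y-\frac et\Big)=m+e .$$

(b) By independence of the responses, it suffices to show that $y\mapsto\mathbb E\,p(\Psi y)$ has degree at most one in each coordinate. Fix the coins. Then $p(\Psi y)$ is a polynomial of degree at most $k$ in $g$ and the quantities $U_j(y_{p_j'}-g)$. Averaging over the $U_j$ removes every monomial in which one of those quantities has exponent at least two. What remains is multilinear in the $y_{p_j'}$, with coefficients that are polynomials in $g$ of degree at most $k$.

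In $\mathbb E_\pi g^m$, the coefficient of a monomial with positive exponents $m_1,\dots,m_b$ is a multiple of
$$\Sigma(m_1,\dots,m_b)=\sum_{j_1,\dots,j_b\text{ distinct}}a_{j_1}^{m_1}\cdots a_{j_b}^{m_b}.$$
We claim that this vanishes if $\sum_im_i\le k$ and some exponent is at least two. By symmetry, assume $m_b\ge2$. The case $b=1$ is (C.2). For $b>1$,
$$\Sigma(m_1,\dots,m_b)=\Sigma(m_1,\dots,m_{b-1})\sum_ja_j^{m_b}-\sum_{i<b}\Sigma(m_1,\dots,m_i+m_b,\dots,m_{b-1}),$$
which is zero by (C.2) and induction.

(c) Since $\Psi\mathbf1=\mathbf1$, we may assume $\|y\|_\infty\le o$. Then $|g|\le4o$, which gives the first bound. Altering $Z_j$ changes $\pi$ in at most three places. So altering any one input changes $g$ by at most $Co/k$. The entries of $\zeta^{(i)}$ are therefore at most $Co$ on the pair of input $i$, and at most $Co/k$ elsewhere. Both remaining bounds follow, using $\|x\|_1^2\le2k\|x\|^2$. ∎

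For a complete block $b$, let $o_b$ be the oscillation of $f$ over its sites. Define two vectors supported on that block:
$$\xi_b=(\Psi Y-f)_b,\qquad\xi_b'=(\Psi f-f)_b .$$
For an incomplete block, put $\xi_b=\xi_b'=(Y-f)_b$ and $o_b=T$. All these vectors have mean zero and $\ell_1$ norm at most $C_0k$. Lemma C.1(c) and Efron–Stein give
$$\mathbb E\langle x,\xi_b\rangle^2\le C\|x_b\|^2,\qquad\mathbb E\langle x,\xi_b'\rangle^2\le Co_b^2\|x_b\|^2.\tag{C.3}$$
Sum these over $x=\Pi e_l$ and $x=i\Pi e_l$. Since $\sum_l\|(\Pi e_l)_b\|^2\le2kh$,
$$\mathbb E\|\Pi\xi_b\|^2\le Ckh,\qquad\mathbb E\|\Pi\xi_b'\|^2\le Co_b^2kh.\tag{C.4}$$

The blocks occupy intervals of $[0,1]$ with disjoint interiors, and $f\circ\gamma$ is $1/D$-Hölder. So $\sum_bo_b^D\le C$. There are at most $N/k$ blocks, so Hölder's inequality gives
$$\sum_bo_b^4\le C(N/k)^{\max(1-4/D,\,0)}.\tag{C.5}$$

### C.2 Bounding the Bias

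Let $\mathcal B(A)=\{l:|\theta_l(A)-\theta_l^\star|>r\}$ be the set of coordinates where holomorphy may fail.

**Lemma C.2.** *Fix $A$, a unit vector $x$, and a set $H$ of blocks. Then*
$$\sum_{b\in H}\big|\mathbb E\langle x,\delta(\xi_b)\rangle\big|\le Ch\Big(k\sum_{b\in H}o_b^4\Big)^{1/2}+Ch|\mathcal B(A)|^{1/2}+\frac CN .$$

*Proof.* Write $\theta=\theta(A)$ and $\mathcal B=\mathcal B(A)$. Take $u$ and $q$ from Lemma A.2, so $\|u\|\le C$.

*Step 1: a holomorphic approximation.* For $l\in\mathcal B$, replace $\tilde\mu$ by the affine map $z\mapsto\tilde\mu(\theta_l)+\lambda(z-\theta_l)$. The new family is admissible and has the same solution at $A$. Let $\delta^\circ(\xi)$ denote its increments.

On the ball $\|\xi\|_1<2\lambda r/h$, (A.2) gives $\|\delta^\circ\|_\infty<2r$. So every coordinate stays in a region where its mean function is holomorphic. By the holomorphic implicit function theorem and uniqueness, $\delta^\circ$ is holomorphic on this ball. So is
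$$\phi(\xi)=\sum_l\bar u_l\xi_l-\sum_{l\notin\mathcal B}\bar u_l\,q_l(\delta_l^\circ(\xi)).$$
Moreover, $|\phi|\le C(\|\xi\|_1+\|\delta^\circ\|^2)\le C/h$ there.

*Step 2: the approximation error.* The vector $\theta+\delta(\xi)$ solves the modified equation with input $A+\xi+e$, where $e$ is supported on $\mathcal B$ and $|e_l|\le2\Lambda|\delta_l|$. So (A.2) gives $\|\delta-\delta^\circ\|\le C\|\delta_{\mathcal B}\|$. By (A.3) and Cauchy–Schwarz,
$$|\langle x,\delta\rangle-\operatorname{Re}\phi|\le C\|\delta_{\mathcal B}\|\Big\{\sum_l|u_l|^2(|\delta_l|^2+|\delta_l^\circ|^2)\Big\}^{1/2}.$$
Let $\nu$ be the sum of the laws of all the $\xi_b$ and $\xi_b'$. By (C.3), a constant multiple of $\nu$ is sub-isotropic. Apply Lemma A.3 to both families and use Cauchy–Schwarz again:
$$\int|\langle x,\delta\rangle-\operatorname{Re}\phi|\,d\nu\le C(h|\mathcal B|)^{1/2}h^{1/2}.\tag{C.6}$$

*Step 3: replacing $\xi_b$ by $\xi_b'$.* Let $p$ be the degree-$k$ Taylor polynomial of $\phi$ at zero. Take $\epsilon\le\lambda r/C_0$. For $\|\xi\|_1\le C_0k$, Cauchy's estimates along complex lines and (1) give
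$$|\phi(\xi)-p(\xi)|\le\frac Ch\Big(\frac{C_0kh}{2\lambda r}\Big)^{k+1}\le CkN^{-2}.$$
Lemma C.1(b) gives $\mathbb Ep(\xi_b)=\mathbb Ep(\xi_b')$. Summing over blocks and using (C.6),
$$\sum_b\big|\mathbb E\langle x,\delta(\xi_b)\rangle-\mathbb E\langle x,\delta(\xi_b')\rangle\big|\le Ch|\mathcal B|^{1/2}+C/N .$$

*Step 4: the effect of $\xi_b'$.* Blocks with $o_b=0$ have $\xi_b'=0$. For the others, put $e_{bl}=o_b^{-2}\mathbb E|\delta_l(\xi_b')|^2$. Lemma A.3, applied to a constant multiple of $\sum_bo_b^{-2}\operatorname{Law}(\xi_b')$, gives $\sum_be_{bl}\le Ch$. Equations (A.2) and (C.4) give $\sum_le_{bl}\le Ckh$. The linear term in (A.3) has mean zero, so
$$\begin{aligned}\sum_{b\in H}|\mathbb E\langle x,\delta(\xi_b')\rangle|&\le\Lambda\sum_l|u_l|\sum_{b\in H}o_b^2e_{bl}\\&\le C\Big\{\sum_l\Big(\sum_be_{bl}\Big)\Big(\sum_{b\in H}o_b^4e_{bl}\Big)\Big\}^{1/2}\le Ch\Big(k\sum_{b\in H}o_b^4\Big)^{1/2}.\end{aligned}$$
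Combining this with Step 3 proves the lemma. ∎

For a set $I$ of blocks, put $A_I=f^\star+\sum_{b\in I}\xi_b$. Define $M=\max_I\|\mathbb E\theta(A_I)-\theta^\star\|$, which is finite.

**Proposition C.3.** $M\le C\{\sqrt h+h\sqrt N(k/N)^{2/D}\}$.

*Proof.* We first bound the size of $\mathcal B(A_I)$. At any configuration, choose one alteration of each input. By Lemma C.1(c), a constant multiple of the counting measure on the resulting changes is sub-isotropic. Lemma A.3 then gives $V\le Ch$ for the real and imaginary parts of $\theta_l(A_I)$. By (C.1),
$$\mathbb P\big(|\theta_l(A_I)-\mathbb E\theta_l(A_I)|>r/2\big)\le4e^{-c/h}\le4N^{-3}$$
for small $\epsilon$. At most $4M^2/r^2$ coordinates have mean farther than $r/2$ from $\theta_l^\star$. Hence
$$\mathbb E|\mathcal B(A_I)|^{1/2}\le C(M+N^{-1}).\tag{C.7}$$

Now fix a unit vector $x$ and put $F(I)=\mathbb E\langle x,\theta(A_I)-\theta^\star\rangle$, so $F(\emptyset)=0$. Adding the blocks of $I$ in uniformly random order gives
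$$F(I)=\sum_{j=1}^{|I|}\frac1j\ \operatorname*{avg}_{H\subseteq I,\,|H|=j}\ \sum_{b\in H}\big\{F((I\setminus H)\cup\{b\})-F(I\setminus H)\big\}.$$
Condition on $A_{I\setminus H}$, which is independent of $(\xi_b)_{b\in H}$, and apply Lemma C.2 and (C.7). The average of $\sum_{b\in H}o_b^4$ is at most $(j/|I|)\sum_bo_b^4$. Also $\sum_{j\le|I|}(j|I|)^{-1/2}\le2$ and $\sum_{j\le N}1/j\le2\log N$. Using Jensen's inequality and maximizing over $x$ and $I$,
$$M\le Ch\Big(k\sum_bo_b^4\Big)^{1/2}+C(h\log N)M+C\frac{\log N}N .$$
For small $\epsilon$, the middle term is at most $M/2$. The result follows from (C.5), $kh\le1$, and $h\ge1/N$. ∎

### C.3 Completing the Proof

Put $\xi=\sum_b\xi_b$, so that $\Psi Y=f+\xi$. By independence and (C.4), $\mathbb E\|\Pi\xi\|^2\le CNh$. Proposition C.3 gives
$$|\mathbb EQ(f^\star+\xi)|\le\|v\|M\le C\{\sqrt{h/N}+h(k/N)^{2/D}\}.$$

Write $u=u(f^\star+\xi)$. By (A.3), altering input $i$ changes $Q$ by
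$$\langle u-w,\zeta^{(i)}\rangle-\langle u,q(\delta(\zeta^{(i)}))\rangle .$$
Efron–Stein, Lemma C.1(c), Lemma A.3 with $\ell=C$, and Lemma A.4 give
$$\operatorname{Var}Q(f^\star+\xi)\le C\,\mathbb E\|u-w\|^2+Ch^2/N\le Ch/N .$$

Integrating the gradient bound of Lemma A.4 along a segment gives
$$\|Q(f+\xi)-Q(f^\star+\xi)\|_{L^2}\le C\Delta(\sqrt h+\Delta).$$

Finally,
$$\hat\psi_2-\psi-w^\top(Y-f^\star)=\frac1R\sum_iQ(\Psi^{(i)}Y)+\frac1R\sum_i\langle w,\Psi^{(i)}Y-Y\rangle .$$
The three preceding bounds control the first average. Given $Y$, the terms of the second are independent and centered. By Lemma C.1, each has variance at most $C\|w\|^2\le C/N$. ∎

## D Proof of Theorem 4

In either case, Theorem 2 or 3 gives
$$\hat\psi-\psi=w^\top(Y-f)+w^\top(f-f^\star)+o_P(N^{-1/2}).$$
To check this in the second case, note that $h(k/N)^{2/D}\le\sqrt{h/N}$ when $D\le4$, and that $k$ is bounded when $D>4$.

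The summands of $w^\top(Y-f)$ are bounded by $C/N=o(\sigma)$. So $w^\top(Y-f)/\sigma$ is asymptotically standard normal by Lindeberg's theorem. By Chebyshev's inequality, $\tilde\sigma^2=\sum_nw_n^2(Y_n-f_n)^2$ satisfies $\tilde\sigma/\sigma\to1$ in probability. Appendix B gives $\|\hat u-w\|=o_P(N^{-1/2})$ and
$$|\hat\sigma-\tilde\sigma|\le T\|\hat u-w\|+\|w\|_\infty\|\bar g-f\|=o_P(N^{-1/2}).$$
Lastly,
$$|w^\top(f-f^\star)|\le L\Delta\sqrt N\|w\|=L\Delta\sqrt N\|\hat u\|+o_P(N^{-1/2}).$$
Both claims follow from Slutsky's lemma. ∎

## E Proof of the Lower Bounds

We prove each term in the lower bounds separately, since a maximum of three terms is at least a third of their sum.

### E.1 Preliminary Results

**Lemma E.1.** *Fix a design and two priors on the model. Suppose the two marginal laws of $Y$ are within $1/4$ in total variation. Suppose also that the prior means of $\psi$ differ by $\rho$, and both prior standard deviations are at most $\rho/20$. Then every interval with coverage at least $3/4$ has worst-case expected width at least $\rho/12$. Every estimator has worst-case $L^2$ error at least $\rho/48$.*

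*Proof.* Under either prior, Chebyshev's inequality shows that the interval comes within $\rho/4$ of that prior's mean with probability at least $0.71$. Under the first prior, it therefore comes within $\rho/4$ of both means with probability at least $0.71+0.46-1=0.17$. Its width is then at least $\rho/2$. An estimator with worst-case error $e$ gives an interval of width $4e$ with coverage at least $3/4$. ∎

Any nonzero linear functional on the column space of $X$ is the first coefficient in a suitable basis. So we only specify the space and the functional. It also suffices to check that $N\|w\|_\infty\le C$, because multiplying the functional by a small constant then gives Assumption 3.

**The terms $N^{-1/2}$ and $\Delta$.** Use the intercept-only model and point priors. For the first term, compare $f\equiv1/2$ with $f\equiv1/2+cN^{-1/2}$. For the second, put all training sites at the origin and all targets at distance $\Delta^{1/s}$. Compare $f\equiv1/2$ with $f(x)=1/2+c\min(\|x\|^s,\Delta)$.

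**The grid.** For the other two terms, the targets are the training sites. Put $n_1=\lfloor N^{1/d}\rfloor$. Place sites at the centers of the $n_1^d$ equal subcubes of $[0,1]^d$, and any remaining sites at the origin. Each construction uses at most half of the sites. Give the unused sites separate indicator columns for groups of size $\lceil1/h\rceil$, with zero rows for any left over. These columns do not affect $\psi$ or $w$, and they make $P\asymp Nh$.

### E.2 The Term $hN^{-2/D}$

We may assume $h\ge N^{-1/2}$. Form $K=\lfloor n_1^d/(2n_0)\rfloor$ groups of $n_0=\lceil1/h\rceil$ grid sites, with one indicator column per group. The leverage is at most $h$. Let
$$\psi=\frac1K\sum_{j=1}^K\operatorname{logit}(\bar f_j),$$
where $\bar f_j$ is the average of $f$ in group $j$. This is the average fitted predictor over these groups.

The first prior is the point $f\equiv2/3$. Under the second, the used sites have means $2/3\pm b$ with independent fair signs, and the other sites have mean $2/3$. Take $b=cN^{-1/D}\le1/15$. For small $c$, these values satisfy Assumption 2. They extend to the cube by McShane's extension and truncation to $[0,1]$. Also $\|\theta^\star\|_\infty\le2$ and $N\|w\|_\infty\le C$.

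The two marginal laws of $Y$ are identical. The logit is strongly convex on $[3/5,11/15]$, so the prior means of $\psi$ differ by at least $cb^2/n_0\ge c'hN^{-2/D}$. The prior standard deviations are at most $CN^{-1/2}$. Either Lemma E.1 applies, or $hN^{-2/D}\le CN^{-1/2}$ and the bound follows from Section E.1.

Without Assumption 2 we can take $b$ constant. The lower bound is then of order $h$, which proves the limit $P\asymp\sqrt N$ stated in Section 1.

### E.3 The Term $N^{-2/(2+D)-a}$

We use covariates that are large at a few sites and small across a surrounding region. A slight change of $f$ over the region then moves a few fitted predictors by a constant.

Write $\mu(z)=1/2+\varsigma(z)/4$, where $\varsigma(z)=2\tanh(z/2)$. Define $G$ on $\mathbb R$ by
$$G(z+\varsigma(z))=\varsigma(z).$$

**Lemma E.2.** *There is an absolute constant $C_1$ with the following property. For every integer $\ell\ge1$, there are two probability measures on $[-1,1]$ with equal moments up to order $\ell$ whose integrals of $G$ differ by at least $e^{-C_1\ell}$.*

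*Proof.* Let $p$ be a best uniform approximation to $G$ on $[-1,1]$ of degree at most $\ell$, and let $E$ be its error. Since $|G|\le1$ there, $E\le1$. By duality, two probability measures with matching moments have integrals differing by $2E$ (Lepski et al., 1999). So it suffices to bound $E$ below.

The equation $y+2\tan(y/2)=0$ has a root $y\in(\pi,2\pi)$. Then $z_0=iy$ satisfies $z_0+\varsigma(z_0)=0$. Fix a bounded smooth domain $\Omega$ that contains $z_0$ and $[-1/2,1/2]$, and whose closure avoids the poles of $\varsigma$. Put
$$H(z)=p(z+\varsigma(z))-\varsigma(z).$$
We have three bounds on this holomorphic function.

- On $[-1/2,1/2]$, $|H|\le E$.
- On $\Omega$, $|H|\le C^\ell$. This is because a degree-$\ell$ polynomial bounded by 2 on $[-1,1]$ is at most $C^\ell$ on any fixed compact set.
- At $z_0$, $|H|=|p(0)+z_0|\ge\pi-1>1$.

The two-constants theorem (Ransford, 1995, §4.3) gives $|H(z_0)|\le E^\omega(C^\ell)^{1-\omega}$. Here $\omega>0$ is the harmonic measure of the segment seen from $z_0$ in $\Omega\setminus[-1/2,1/2]$. It does not depend on $\ell$, so $E\ge e^{-C_1\ell}$. ∎

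**The design.** We may assume $a<1/(4+2D)$. Constants below may depend on $a$. Put $n_0=\lceil2\log N/C_a\rceil$. Choose a $d$th power $m\asymp N^{2/(2+D)}\log N$. Take $K\asymp N/m$ disjoint cubes of $m$ grid sites each, covering at most half of the grid.

Fix a nonzero smooth function supported in $[1/4,3/4]^d$ that changes sign under $x_1\mapsto1-x_1$. Let $\varphi_j$ be its copy on cube $j$, obtained by translating and dilating the argument. In each cube, call $n_0$ sites with $\varphi_j=0$ *special*, and call the other $m'=m-n_0$ sites *ordinary*. Put
$$\eta=n_0/m'\asymp N^{-2/(2+D)}.$$

Each cube has its own intercept and its own covariate $z$. The covariate equals 1 at special sites and $b\varphi_j(S_n)$ at ordinary sites. Choose $b\asymp\sqrt\eta$ so that, over the ordinary sites of a cube,
$$\sum z_n=0,\qquad\sum z_n^2=n_0 .$$
The first equality holds by symmetry.

A predictor $\theta=\alpha_j+\beta_jz$ on the cube has $\|\theta\|^2\ge n_0(\alpha_j^2+\beta_j^2)$ and $\|\theta\|_\infty^2\le2(\alpha_j^2+\beta_j^2)$. So the leverage is at most $2/n_0\le h$. The estimand is the average intercept, $\psi=K^{-1}\sum_j\alpha_j$.

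For $t_1,\dots,t_K\in[-1,1]$, take
$$f=\frac12+\frac b4\sum_jt_j\varphi_j .$$
Its Hölder constant is at most $Cb(N/m)^{1/D}\le C(\log N)^{-1/D}$. So Assumption 2 holds for large $N$.

**The population fit.** The score equations separate by cube. Fix a cube with parameter $t$. Define $\beta_0$ by $\beta_0+\varsigma(\beta_0)=t$, so $|\beta_0|\le1$. Put $\alpha_0=-\eta G(t)$ and $\theta^0=\alpha_0+\beta_0z$.

Let $f^0$ equal $1/2+\theta_n^0/4$ at ordinary sites and $\mu(\beta_0)$ at special sites. Then
$$4\sum_n(f_n^0-f_n)=m'\alpha_0+n_0\varsigma(\beta_0)=0,$$
$$4\sum_nz_n(f_n^0-f_n)=n_0\{\beta_0+\varsigma(\beta_0)-t\}=0 .$$
So $f^0$ and $f$ have the same fit. Since $\varsigma(x)=x+O(x^3)$,
$$\|\mu(\theta^0)-f^0\|^2\le C(m'\eta^3+n_0\eta^2)\le Cn_0\eta^2 .$$
By (A.2), the solution of (2) on this cube is within $C\sqrt{n_0}\,\eta=o(\sqrt\eta)$ of $\theta^0$. Its entries therefore lie in $[-2,2]$, where $\tilde\mu=\mu$, so it is the true fit $\theta^\star$. The intercept is the average of $\theta^\star$ over ordinary sites. Hence
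$$\alpha_j=-\eta G(t_j)+O(\eta^{3/2}).\tag{E.1}$$

On the cube, the influence weights are
$$w_n=\frac{1-\bar zz_n}{K\sum_lW_{ll}(1-\bar zz_l)},\qquad\bar z=\frac{\sum_lW_{ll}z_l}{\sum_lW_{ll}z_l^2}.$$
At ordinary sites, $W_{ll}=1/4+O(\eta)$. So $|\sum_lW_{ll}z_l|\le Cn_0$, while $\sum_lW_{ll}z_l^2\ge cn_0$. Thus $|\bar z|\le C$ and $|w_n|\le C/(Km)\le C/N$, as required.

**The priors.** Take $\ell=\lceil a\log N/(2C_1)\rceil$. Draw the $t_j$ independently from one or the other measure of Lemma E.2. By (E.1), the prior means of $\psi$ differ by at least
$$\eta\big(cN^{-a/2}-C\sqrt\eta\big)\ge N^{-2/(2+D)-a}$$
for large $N$. The prior standard deviations are at most $C\eta/\sqrt K$. This is of smaller order, because $K\asymp N^{D/(2+D)}/\log N$, $D\ge1$, and $a<1/(4+2D)$.

It remains to compare the laws of the data. In one cube, the likelihood ratio against $t=0$ is
$$\prod_{n\text{ ordinary}}\{1+tz_n(2Y_n-1)/2\}.$$
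Under $t=0$, the coefficients of the different powers $t^i$ are orthogonal, with second moments at most $n_0^i/i!$. The priors agree up to order $\ell$. So for $\ell\ge n_0$, the total variation distance in one cube is at most
$$\Big(\sum_{i>\ell}n_0^i/i!\Big)^{1/2}\le(en_0/\ell)^{\ell/2}.$$
For large $N$, $n_0/\ell\le6C_1/(aC_a)$. Choose $C_a$ large enough that the last display is at most $N^{-2}$. The total variation distance over all cubes is then at most $1/N$. Lemma E.1 gives the lower bound in Theorem 1(b) and completes the proof. ∎
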